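# Robust cycles in generic extensive-form games of perfect information

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider continuous-time dynamics on the reduced normal form in which each player's adjustment depends on her own mixed strategy and her current payoff vector. We assume Lipschitz continuity, Nash stationarity and positive correlation. For players with two strategies, we also assume that the elasticity of speed with respect to the stakes is nonnegative and bounded. The class includes the Smith, Brown–von Neumann–Nash and target projection dynamics. We prove that no dynamic in this class converges in all finite generic games of perfect information. One five-player tree with six decision nodes serves for the whole class. For each dynamic there is an open set of payoffs under which the trajectories from most initial states stay bounded away from the Nash equilibria, and spend most of their time near a play that no equilibrium reaches. Only one player moves twice in this tree. When every player has a single node, each dynamic in the class is near the Nash equilibria most of the time.

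JEL classification: C73, D83.

Keywords: Non-convergence, games of perfect information, evolutionary dynamics, Nash stationarity, backward induction, centipede games.

## 1 Introduction

A generic game of perfect information looks like an easy game to learn. It has a pure equilibrium, which can be found one node at a time, and nobody has to outguess a simultaneous move. One expects an adjustment process to settle the last decisions first and then work towards the root.

Two theorems support this expectation. Cressman and Schlag (1998) prove that interior trajectories of the replicator dynamic converge to Nash equilibrium in these games. Xu (2013, 2016) proves that every trajectory of the best-response dynamic converges to a Nash equilibrium component, and that approximate best-response trajectories are near equilibrium most of the time.

Both dynamics are, however, special. The replicator dynamic never introduces an unused strategy, so it has rest points that are not equilibria. The best-response dynamic is discontinuous. The standard dynamics that avoid both features include those of Brown and von Neumann (1950) and Smith (1984), and the target projection dynamic (Tsakas and Voorneveld, 2009). They are Lipschitz continuous. They leave a player at rest exactly when she is best responding (*Nash stationarity*), and otherwise move her in a payoff-improving direction (*positive correlation*). We ask whether any such dynamic converges in all generic games of perfect information.

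We call a dynamic *admissible* if each player follows a rule that depends only on her own mixed strategy and her current payoff vector, has these three properties, and meets one further condition when she has two strategies. The condition is that multiplying her payoffs by $\lambda\ge1$ multiplies her speed by at least $1$ and by at most a fixed power of $\lambda$. The three dynamics above are admissible, and they remain so when any positive multiple of the replicator dynamic is added. Following Xu, we take the state to be a profile of mixed quasi-strategies, that is, mixed strategies of the reduced normal form.

**Main Result 1:** *Every admissible dynamic fails to converge in an open set of generic perfect-information games on a fixed five-player tree. The payoffs can be chosen so that, from all initial states in a prescribed compact subset of the interior, the state stays bounded away from the Nash equilibria and is, most of the time, close to a play that has probability zero in every equilibrium.*

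The players may use different rules, and the rules may be tailored to the tree. The conclusion survives small persistent errors in the dynamic. In our tree one player moves first and last, and the other four move once each. The second move cannot be dispensed with.

**Main Result 2:** *In a finite perfect-information game in which each player has one node, every admissible dynamic keeps the state close to the Nash equilibria most of the time, even under small persistent errors.*

The cause of the failure is a loss of memory. A population that has opted out at the root keeps no record of what it would do at a later node. When a continuous rule brings it back in, the rule must divide the entrants in nearly the same way whichever of two later moves is slightly better. Some entrants can therefore be led to the worse move. We choose the other players' payoffs so that the correction of this mistake sets off another exit and re-entry, which renews the mistake.

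The closest earlier theorem is that of Hofbauer and Sandholm (2011), who build on Berger and Hofbauer (2006). They show that strictly dominated strategies can survive under continuity, Nash stationarity, positive correlation and an innovation condition. We borrow their device of starting with two payoff-equivalent strategies and making one slightly worse. Their oscillation comes from a nonlinear population game that cycles to begin with. Mertikopoulos and Viossat (2022) also use an exogenously oscillating environment. Our task is to generate the oscillation inside a game that backward induction solves.

Other impossibility theorems rely on an unstable mixed equilibrium (Hart and Mas-Colell, 2003) or on the topology of the equilibrium set (Milionis et al., 2023; Soleymani et al., 2026), and concern other classes of games. Earlier cycles in generic perfect-information games involve drift (Ponti, 2000), sampling (Sandholm, Izquierdo and Izquierdo, 2019) or misperception of the state (Xu, 2013, Figure 3). Xu's example, in which errors at rarely reached nodes carry the state between two equilibrium components, was our starting point. The cycle below needs no errors, and it does not approach equilibrium.

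## 2 The Model

Let $\Gamma$ be a finite extensive-form game of perfect information. A game without chance nodes is *generic* if no player has the same payoff at two terminal nodes. A *quasi-strategy* (Xu, 2013) is a class of pure strategies that give the same outcome against every choice of the other players. Let $B^i$ be the set of quasi-strategies of player $i$, and let $X=\prod_i\Delta(B^i)$ be the state space.

For $z\in X$, the vector $\pi^i(z)\in\mathbb R^{B^i}$ lists the payoffs of player $i$'s quasi-strategies against $z^{-i}$. We write $NE$ for the set of Nash equilibria. We use the supremum norm, and $S[\epsilon]$ is the closed $\epsilon$-neighborhood of $S$ in $X$. A mixture $x\in\Delta(B)$ is *optimal* for $\pi\in\mathbb R^B$ if it is supported on the maximizers of $\pi$.

**Definition 2.1.** *A rule on $B$ is a map $V:\Delta(B)\times\mathbb R^B\to\mathbb R^B$ such that $\sum_jV_j=0$, and $V_j(x,\pi)\ge0$ whenever $x_j=0$. It is admissible if it has the following properties.*

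- *(LC) $V$ is locally Lipschitz.*
- *(NS) $V(x,\pi)=0$ if and only if $x$ is optimal for $\pi$.*
- *(PC) $V(x,\pi)\cdot\pi>0$ whenever $V(x,\pi)\neq0$.*
- *(BE) If $|B|=2$, there is a $k>0$ such that, for all $x$, $\pi$ and $\lambda\ge1$,*
$$\|V(x,\pi)\|\le\|V(x,\lambda\pi)\|\le\lambda^k\|V(x,\pi)\|.$$

The last condition is *bounded elasticity*. Appendix A.1 checks the four conditions for the standard examples.

Given an admissible rule $V^i$ for each player, the dynamic in $\Gamma$ is
$$\dot z=F(z),\qquad F^i(z)=V^i\big(z^i,\pi^i(z)\big).\tag{2.1}$$
It has a unique solution in $X$ from each initial state, and its rest points are exactly the Nash equilibria. The rules are fixed before the payoffs are chosen.

**Definition 2.2.** *A $\mu$-solution is an absolutely continuous path $(z_t)_{t\ge0}$ in $X$ with $\|\dot z_t-F(z_t)\|\le\mu$ for almost all $t$.*

This covers rare mutations and, since $F$ is Lipschitz, small errors in recognizing the state.

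## 3 Non-Convergence of Admissible Dynamics

Consider the tree $\mathcal T$ in Figure 1. Player 1 opts out or enters. Players 2, 3, 4 and 5 in turn *stop* or *pass*. If they all pass, player 1 moves again.

```
 1 ------ 2 ------ 3 ------ 4 ------ 5 ------ 1 ------ R
 |        |        |        |        |        |
 O        S2       S3       S4       S5       L
```

Figure 1: The tree $\mathcal T$

Player 1 has three quasi-strategies, $O$, $L$ and $R$. Let $z^\circ$ be the pure profile in which she plays $R$ and the others pass. Let $X_\epsilon$ be the set of states in which every quasi-strategy has weight at least $\epsilon$.

**Theorem 3.1.** *Give each player in $\mathcal T$ an admissible rule, and let $0<\epsilon<1/3$. For a suitable labelling of the last two moves as $L$ and $R$, there are numbers $\mu,\epsilon'>0$ and a nonempty open set of generic games on $\mathcal T$, each of which has the following properties.*

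1. *No Nash equilibrium reaches the last decision node with positive probability.*
2. *Every $\mu$-solution with $z_0\in X_\epsilon$ satisfies $z_t\notin NE[\epsilon']$ for all $t\ge0$.*
3. *Every such $\mu$-solution satisfies*
$$\liminf_{T\to\infty}\frac1T\int_0^T\mathbb 1_{\{\|z_t-z^\circ\|\le\epsilon\}}\,\mathrm dt\ge1-\epsilon .$$
4. *The dynamic (2.1) has a nonconstant periodic orbit.*

In the cycle, player 4 acts as a clock. Her small probability of stopping decays slowly while everyone else approaches $z^\circ$. When it falls below a threshold, player 3 begins to stop, and this drives player 1 out. Player 2 then begins to stop, and this draws player 1 back in, partly through the inferior strategy $L$. Player 5 detects $L$ and stops a little. Player 4 responds by stopping more, which rewinds the clock.

The difficulty is that the rules may converge very slowly, while the exit and re-entry must be timed precisely. We therefore need a clock that waits as long as we like and then gives a signal whose shape does not depend on the wait. We obtain it by lowering the threshold and raising player 3's stakes together.

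### 3.1 Notations and preliminary results

Write $V=V^1$, and let $x=(x_O,x_L,x_R)$ be the state of player 1. Put
$$m=x_L+x_R,\qquad w=x_L/m\quad(m>0).$$
Let $a,b,c,d$ be the stopping probabilities of players 2, 3, 4, 5. For $i\ge2$, let $v_i(y,s)$ be the rate of change of the stopping probability $y$ when stopping pays $0$ and passing pays $-s$.

**Lemma 3.2.**

*(a) For an admissible rule and a bounded set of payoff vectors, there is a $K$ such that $V_j(x,\pi)\ge-Kx_j$ for all $j$.*

*(b) We have $v_i(y,s)>0$ if $s>0$ and $y<1$, and $v_i(y,s)<0$ if $s<0$ and $y>0$. Otherwise $v_i(y,s)=0$. On each side of $s=0$, $|v_i(y,s)|$ is nondecreasing in $|s|$.*

*Now let $\dot y=v_i(y,s(t))$ and $s_0>0$.*

*(c) For $h>0$ and $\bar y<1$ there is a $\beta>0$ such that, if $y\le\bar y$ at the start of an interval of length $h$ on which $s\ge s_0$, then $y$ gains at least $\beta$ on that interval.*

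*(d) For $\xi>0$ there is a $T$ such that $y\le\xi$ at the end of any interval of length $T$ on which $s\le-s_0$.*

*Proof.* For (a), move the weight $x_j$ to another strategy. At the resulting point $V_j\ge0$, so (LC) gives the bound. Part (b) follows from (NS), (PC) and (BE). Parts (c) and (d) hold because $v_i(\cdot,s_0)$ has a positive minimum on $[0,(1+\bar y)/2]$, and $v_i(\cdot,-s_0)$ has a negative maximum on $[\xi,1]$. □

**The labelling.** The pure strategy $O$ is not optimal for $(\pi_O,\pi_L,\pi_R)=(0,1,1)$. So $V_L+V_R>0$ there. We label the last two moves so that $V_L>0$ there. By continuity, there is a $\rho\in(0,1)$ such that
$$V_L\big(x,(0,1,1)\big)>0\quad\text{whenever }m\le\rho.\tag{3.1}$$

**The payoffs.** We use three constants $A>0$ and $\theta,w_0\in(0,1)$, which will be fixed in Lemma 3.4. We also use six *small parameters*
$$\gamma,\ \delta,\ \kappa,\ \zeta,\ \sigma,\ \chi\ \in(0,\tfrac12],\qquad\sigma\le\zeta,$$
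which will be chosen in this order in Lemma 3.6. Let $\ell>0$ be a Lipschitz constant of $v_4$ on $[0,1]\times[-1,1]$, and put
$$M=\frac1{|v_4(\chi,-\sigma)|}\ge\frac1{\ell\chi}.\tag{3.2}$$
The inequality holds because $v_4(0,-\sigma)=0$. The game $\Gamma^*$ has the payoffs below. Its ties will be removed at the end of the proof.

| Player | $O$ | $S_2$ | $S_3$ | $S_4$ | $S_5$ | $L$ | $R$ |
|---|---|---|---|---|---|---|---|
| 1 | $0$ | $\gamma+A$ | $\gamma-1$ | $\gamma$ | $\gamma$ | $\gamma-\delta$ | $\gamma$ |
| 2 | $0$ | $0$ | $\theta-1$ | $\theta$ | $\theta$ | $\theta$ | $\theta$ |
| 3 | $0$ | $0$ | $0$ | $M(1-\chi)$ | $-M\chi$ | $-M\chi$ | $-M\chi$ |
| 4 | $0$ | $0$ | $0$ | $0$ | $\sigma(1-1/\zeta)$ | $\sigma$ | $\sigma$ |
| 5 | $0$ | $0$ | $0$ | $0$ | $0$ | $\kappa(w_0-1)$ | $\kappa w_0$ |

Put
$$g=Aa-(1-a)b,\qquad r=m(1-a)(1-b),\qquad q=(1-c)(1-d),\qquad u=M(\chi-c).$$
The dynamic in $\Gamma^*$ is
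$$
\begin{aligned}
\dot x&=V(x,\pi), & \pi&=\big(0,\ \gamma+g-\delta(1-a)(1-b)q,\ \gamma+g\big),\\
\dot a&=v_2(a,s_2), & s_2&=m(b-\theta),\\
\dot b&=v_3(b,s_3), & s_3&=m(1-a)u,\\
\dot c&=v_4(c,s_4), & s_4&=\sigma r\,(d/\zeta-1),\\
\dot d&=v_5(d,s_5), & s_5&=\kappa r(1-c)(w-w_0).
\end{aligned}\tag{3.3}
$$
Here $\pi\in[-2,A+1]^3$, $|s_2|\le1$, $|s_4|\le\sigma/\zeta\le1$ and $|s_5|\le\kappa$. By Lemma 3.2 and (LC), there is a $K$, independent of the small parameters, such that
$$\dot y\ge-Ky\ \text{ for }y\in\{m,\,1-a,\,c,\,1-c,\,1-d\},\qquad|\dot c|\le K\sigma/\zeta,\qquad|\dot d|\le K\kappa.\tag{3.4}$$

**The clock.** For $u\ge0$ and $0<r\le1$, define
$$\Phi_{\sigma,\chi}(u,r)=M\,\big|v_4\big(\max\{\chi-u/M,0\},\,-\sigma r\big)\big|.$$
Whenever $u\ge0$, $r>0$ and $d<\zeta$, system (3.3) gives
$$\dot u=\Phi_{\sigma,\chi}\big(u,\ r(1-d/\zeta)\big).\tag{3.5}$$

Let $\mathcal F$ be the set of functions $\Psi:[0,\infty)\times(0,1]\to[0,\infty)$ that are $\ell$-Lipschitz in $u$ and satisfy
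$$\Psi(0,1)=1,\qquad\Psi(u,r)\le\Psi(u,r')\le(r'/r)^k\,\Psi(u,r)\quad\text{for }r\le r',$$
where $k$ is player 4's exponent in (BE). Each $\Phi_{\sigma,\chi}$ belongs to $\mathcal F$. Each member of $\mathcal F$ is locally Lipschitz and is at most $1+\ell u$.

**Lemma 3.3.** *There is a $\Phi\in\mathcal F$ with the following property. Call $(\sigma,\chi)$ $\eta$-good if $|\Phi_{\sigma,\chi}-\Phi|\le\eta$ on $[0,1/\eta]\times[\eta,1]$. Then for every $\eta\in(0,1)$ there are arbitrarily small $\sigma$, for each of which there are arbitrarily small $\chi$, such that $(\sigma,\chi)$ is $\eta$-good.*

*Proof.* On each compact set, the members of $\mathcal F$ are uniformly bounded and uniformly Lipschitz. The defining conditions are closed. By the Arzelà–Ascoli theorem, $\mathcal F$ is compact under locally uniform convergence. Let $\Phi_n$ be a cluster point of $\Phi_{1/n,\chi}$ as $\chi\to0$, and let $\Phi$ be a cluster point of the sequence $(\Phi_n)$. □

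We fix this $\Phi$. The *reference system* is
$$\dot x=V\big(x,(0,g,g)\big),\qquad\dot a=v_2(a,s_2),\qquad\dot b=v_3(b,s_3),\qquad\dot u=\Phi(u,r),\tag{3.6}$$
with $x_R(0)=1$ and $a(0)=b(0)=u(0)=0$. It involves $A$ and $\theta$, but neither $w_0$ nor the small parameters. On bounded time intervals, $u$ and hence all payoffs are bounded. Lemma 3.2(a) then keeps $m$, $1-a$ and $1-b$ bounded away from zero. Thus (3.6) has a unique solution for all $t\ge0$.

The next lemma shows that player 1 can be led to use $L$, although she starts entirely at $R$.

**Lemma 3.4.** *There are $A>0$, $\theta,w_0\in(0,1)$ and $t_0>0$ such that the solution of (3.6) satisfies $w<w_0$ on $[0,t_0)$, $w(t_0)=w_0$ and $\dot w(t_0)>0$.*

*Proof.* First hold $a$ at $0$ and omit its equation. Since $\dot u(0)=1$ and $\dot u\ge0$, we have $u>0$ for $t>0$. Hence $b$ is strictly increasing. For $t\ge1$, $g=-b$ lies in $[-1,-b(1)]$, and $O$ is the only optimal strategy. By (NS) and (PC), $g\dot m>0$. By compactness, $\dot m$ is bounded above by a negative constant while $m\ge\rho/2$. So there is a time $\hat t>0$ at which
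$$0<\hat m:=m(\hat t)\le\rho/2.$$

Set $\theta=b(\hat t)$. On $[0,\hat t]$ we have $s_2\le0$, so $v_2(0,s_2)=0$. The path just described therefore solves the full system (3.6) on $[0,\hat t]$, for every $A$. Note that $g(\hat t)=-\theta$, and that $g\ge-1$ at all times.

The speed of player 1 is bounded while $|g|\le1$. So there is an $h>0$, independent of $A$, such that $\hat m/2\le m\le\rho$ on $[\hat t,\hat t+h]$ for as long as $g\le1$.

Let $A\ge4$, and suppose that $g<1$ on the whole of this interval. Then $a<2/A\le1/2$ there, so $s_3\ge\hat m\,u(\hat t)/4$. By Lemma 3.2(c), $b\ge\theta+\beta_1$ on the second half of the interval. There $s_2\ge\hat m\beta_1/2$, and the same lemma gives $a(\hat t+h)\ge\beta_2$. The constants $\beta_1,\beta_2>0$ do not depend on $A$. For $A>2/\beta_2$ this is a contradiction.

Fix such an $A$. Then at some time $g=1$ and $m\le\rho$, so $\dot x_L>0$ by (3.1). Hence the continuously differentiable function $w\ge0$, which starts at $0$, is not identically zero. By Sard's theorem it has a regular value $w_0\in(0,\sup w)$. Let $t_0$ be the first time at which $w=w_0$. □

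The constants $A,\theta,w_0,t_0$ are now fixed.

### 3.2 Proof of Theorem 3.1

For $0<\eta\le1/2$, let
$$Q(\eta)=\{z\in X:\ x_O+x_L\le\eta,\ \ a,b,c\le\eta,\ \ d\le\eta\zeta\},\qquad\Sigma(\eta)=Q(\eta)\cap\{c=\chi\}.$$
We show that solutions starting in $\Sigma(\eta)$ return to $\Sigma(\eta/2)$. The first lemma says that the clock is rewound to a level that does not depend on its threshold $\chi$.

**Lemma 3.5.** *There are $\eta_0\in(0,1/2]$, $\nu\in(0,1)$ and $T_0>0$ such that the following holds. For each $\kappa$ there is a $\zeta=\zeta(\kappa)$, and for each $\sigma\le\zeta$ there is a $c_*=c_*(\kappa,\sigma)>0$, with this property. If $\gamma,\delta\le\eta\le\eta_0$ and $(\sigma,\chi)$ is $\eta$-good, then every solution of (3.3) that starts in $\Sigma(\eta)$ visits*
$$D=\{z\in X:\ m,\,1-a,\,1-c,\,1-d\ge\nu,\ \ c\ge c_*\}$$
*by time $T_0$.*

*Proof.* Put $T_0=t_0+2$. Write $p=(x,a,b)$, and let $\bar p$ be the value of $p$ in the reference solution at time $t_0$. Take a solution of (3.3) that starts in $\Sigma(\eta)$. Let $t_2\le\infty$ be the first time at which $d=\zeta$. The constants in Steps 1 and 2 do not depend on $\eta$, the small parameters or the initial state.

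**Step 1** [Uniform bounds]. Since $s_4\ge-\sigma$, we have $\dot u\le\Phi_{\sigma,\chi}(u,1)\le1+\ell u$ whenever $u\ge0$. So $u\le U:=e^{\ell T_0}/\ell$ on $[0,T_0]$, and $s_3\le U$. When $s_3\le0$, $b$ does not increase. When $0\le s_3\le U$, Lemma 3.2(a) bounds the rate of decay of $1-b$. Together with (3.4), this gives constants $\nu$ and $C$ such that
$$m,\ 1-a,\ 1-b,\ 1-c,\ 1-d\ \ge\nu\quad\text{and}\quad|\dot w|\le C\qquad\text{on }[0,T_0].\tag{3.7}$$
Up to time $\min\{t_2,T_0\}$ we have $s_4\le0$, and hence $0\le u\le U$. After enlarging $C$, we have $\|\dot p\|\le C$ up to that time. The reference solution obeys the same bounds on $m$, $1-a$, $1-b$ and $u$.

**Step 2** [Following the reference solution]. The rate $\dot w$ is a continuous function of $x$ and player 1's payoff vector. By Lemma 3.4, there are $\omega>0$ and $h\in(0,1]$ such that, for all small $\eta$,
$$\dot w\ge\omega\quad\text{whenever }\|p-\bar p\|\le2Ch.$$
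Fix $t_1\in(0,t_0)$ so close to $t_0$ that the reference solution satisfies
$$\|p(t_1)-\bar p\|<Ch,\qquad w(t_1)>w_0-\omega h/4.\tag{3.8}$$

As long as $w<w_0$, the probability $d$ does not increase, so $d/\zeta\le\eta$. On this part of $[0,t_1]$, the argument of $\Phi_{\sigma,\chi}$ in (3.5) lies in $[0,U]\times[\nu^3/2,1]$. For small $\eta$, this rectangle is contained in $[0,1/\eta]\times[\eta,1]$.

It follows that $(p,u)$ satisfies the equations and the initial condition of (3.6) up to errors $O(\eta)$. The right-hand side of (3.6) is Lipschitz on the compact set found in Step 1. By Gronwall's inequality, $(p,u)$ stays within $O(\eta)$ of the reference solution.

In the reference solution, the maximum of $w$ on $[0,t_1]$ is less than $w_0$. So there is an $\eta_0$ such that, for $\eta\le\eta_0$, our solution has $w<w_0$ on all of $[0,t_1]$ and satisfies (3.8). In particular $t_2>t_1$. The bound on $\|\dot p\|$ now gives
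$$\dot w\ge\omega\quad\text{on }[t_1,\min\{t_2,t_1+h\}].\tag{3.9}$$

**Step 3** [Player 5 responds]. Suppose that $t_2>t_1+h$. By (3.7)–(3.9), $s_5\ge\kappa\nu^4\omega h/4$ on $[t_1+h/2,t_1+h]$. By Lemma 3.2(c), $d$ gains at least some $\beta(\kappa)>0$ on this interval. Choose $0<\zeta<\min\{\beta(\kappa),1/2\}$. Then the supposition is impossible, so $t_2\le t_1+h$.

**Step 4** [Player 4 responds]. Since $d(t_2)=\zeta$, the share $w$ first reached $w_0$ at a time $t'\in(t_1,t_2)$, and $d(t')\le\zeta/2$. By (3.4), $t_2-t'\ge\zeta/(2K)$. Put $\iota=\omega\zeta/(4K)$. Then (3.9) gives $w(t_2)\ge w_0+2\iota$.

Let $h'=\min\{1,\iota/C\}$. The interval $J=[t_2,t_2+h']$ lies in $[0,T_0]$. By (3.7), we have $w\ge w_0+\iota$ on $J$, so $s_5\ge\kappa\nu^4\iota$ there. Lemma 3.2(c) gives $d\ge\zeta+\beta'$ on the second half of $J$, where $\beta'>0$ depends only on $\kappa$ and $\zeta$. On that half, $s_4\ge\sigma\nu^3\beta'/\zeta$. A last application of Lemma 3.2(c) gives $c(t_2+h')\ge c_*$, with $c_*>0$ depending only on $\kappa$, $\zeta$ and $\sigma$. By (3.7), the state is then in $D$. □

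The next lemma uses the long wait to bring the other players back close to $z^\circ$.

**Lemma 3.6.** *One can choose the small parameters, a number $\eta\le\epsilon$, and times $T_*,\tau_-,\tau_+$ with $\tau_-\ge1+T_*/\epsilon$, such that the following holds. For each $z\in X_\epsilon\cup\Sigma(\eta)$ there is a $\tau(z)\in[\tau_-,\tau_+]$ such that the solution of (3.3) from $z$ lies in $Q(\eta/2)\cap\{c\ge\chi\}$ during $[T_*,\tau(z)]$, and in $\Sigma(\eta/2)$ at time $\tau(z)$.*

*Proof.* Put $\gamma=\eta=\min\{\eta_0,\epsilon,w_0/2\}$. We may lower $\nu$ and $c_*$ in Lemma 3.5 so that they are at most $\epsilon$. Then $X_\epsilon\subset D$. The choices below meet the hypotheses of that lemma. It therefore suffices to treat solutions that start in $D$, and then to add $T_0$ to $T_*$ and $\tau_+$.

**Step 1** [Choice of $\delta$]. Suppose that $m\le1/2$ and player 1's payoff vector is $(0,y,y)$ with $y\in[\gamma/2,\gamma+A]$. Then $\dot m>0$ by (NS) and (PC). By compactness and continuity, we can fix $\delta\le\gamma$ and $\alpha_1>0$ such that in (3.3)
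$$\dot m\ge\alpha_1\quad\text{whenever }m\le1/2\text{ and }b\le\gamma/2.\tag{3.10}$$

**Step 2** [A Lyapunov function for player 1]. Let
$$\pi^q=(0,\gamma-\delta q,\gamma),\qquad G=\gamma-x\cdot\pi^q=\gamma x_O+\delta qx_L,\qquad G_0=\eta\delta\nu^2/8.$$
If $q\ge\nu^2/4$ and $G\le G_0$, then $x_O+x_L\le\eta/2$.

On the compact set of pairs $(x,q)$ with $q\in[\nu^2/4,1]$ and $G\ge G_0$, the mixture $x$ is not optimal for $\pi^q$. So $V(x,\pi^q)\cdot\pi^q\ge3\alpha_2$ there, for some $\alpha_2>0$. As $a,b\to0$, the vector $\pi$ in (3.3) tends uniformly to $\pi^q$. Fix $0<\xi\le\min\{\gamma/2,\theta/2\}$ such that $V(x,\pi)\cdot\pi^q\ge2\alpha_2$ on this set whenever $a,b\le\xi$.

We shall require
$$K\kappa\le\alpha_2/2,\qquad K\sigma/\zeta\le\alpha_2/2.\tag{3.11}$$
Then $|\dot q|\le\alpha_2$ by (3.4). Since $\dot G=-V(x,\pi)\cdot\pi^q+\delta\dot q\,x_L$, we obtain
$$\dot G\le-\alpha_2\quad\text{whenever }G\ge G_0,\ \ q\ge\nu^2/4\ \text{ and }\ a,b\le\xi.\tag{3.12}$$

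**Step 3** [The players settle one after another]. Take a solution that starts in $D$, with $\chi<c_*$. Let $\tau\le\infty$ be the first time at which $c=\chi$, $1-c=\nu/2$ or $1-d=\nu/2$. Up to time $\tau$ we have $s_3\le0$ and $q\ge\nu^2/4$. We construct times $T_1<\dots<T_6$ that depend neither on the initial state nor on $\chi$.

(i) Let $T_1$ be the time in Lemma 3.2(d) for player 3, with $s_0=1$ and level $\xi$. On $[0,T_1]$, (3.4) gives $m(1-a)\ge\nu^2e^{-2KT_1}$ and $c\ge c_*e^{-KT_1}$. By (3.2), $s_3\le-1$ on this interval if $\chi$ is small enough, given $c_*$. Hence $b\le\xi$ on $[T_1,\tau]$.

(ii) By (3.10), $m\ge1/2$ on $[T_2,\tau]$, where $T_2=T_1+1/\alpha_1$.

(iii) On $[T_2,\tau]$ we have $s_2\le-\theta/4$. By Lemma 3.2(d), there is a $T_3$ such that $a\le\xi$ on $[T_3,\tau]$.

(iv) Let $T_4=T_3+1/\alpha_2$. Since $G\le1$, (3.12) gives $G\le G_0$ on $[T_4,\tau]$. There $x_O+x_L\le\eta/2$, and $w\le\eta\le w_0/2$.

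The time $T_4$ does not depend on $\kappa$, $\zeta$ or $\sigma$. Choose $\kappa$ to satisfy the first inequality in (3.11) and $K\kappa T_4<\nu/2$. Take $\zeta=\zeta(\kappa)$ from Lemma 3.5.

(v) On $[T_4,\tau]$ we have $s_5\le-\kappa\nu w_0/32$. So $d$ does not increase there, and there is a $T_5$ such that $d\le\eta\zeta/2$ on $[T_5,\tau]$.

The time $T_5$ does not depend on $\sigma$. Among the values of $\sigma$ that Lemma 3.3 provides for $\eta$, choose one with $\sigma\le\zeta$ that satisfies the second inequality in (3.11) and $K(\sigma/\zeta)T_5<\nu/2$. This fixes $c_*$.

(vi) On $[T_5,\tau]$ we have $s_4\le-\sigma/16$. So $c$ decreases there, and there is a $T_6$ such that $c\le\eta/2$ on $[T_6,\tau]$. Applying Lemma 3.2(d) with level $\chi$ also shows that $\tau$ is finite, with an upper bound that does not depend on the initial state.

**Step 4** [Choice of $\chi$]. The probability $d$ gains less than $\nu/2$ before $T_4$, and does not increase on $[T_4,\tau]$. The same holds for $c$, with $T_5$ in place of $T_4$. Thus the event that occurs at time $\tau$ must be $c=\chi$. By (3.4),
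$$\tau\ge\tau_-:=K^{-1}\ln(c_*/\chi).$$
Put $T_*=T_0+T_6$. Choose $\chi$ such that $(\sigma,\chi)$ is $\eta$-good, and so small that (i) holds and $\tau_-\ge1+T_*/\epsilon$. By (i)–(vi), the state lies in $Q(\eta/2)\cap\{c\ge\chi\}$ on $[T_6,\tau]$. □

*Proof of Theorem 3.1.* Fix $\Gamma^*$ as in Lemma 3.6, and let $\varphi_t$ be its flow. Put $P=X_\epsilon\cup\Sigma(\eta)$ and $N=Q(\eta)\cap\{c\ge\chi/2\}$. On $N$ we have $s_4\le-\sigma/16$, so $\dot c\le-\alpha$ there for some $\alpha>0$.

The set $Q(\eta/2)\cap\{c\ge\chi\}$ is at a positive distance from $X\setminus N$, and $F$ is bounded. So there is an $h\in(0,1]$ such that $\varphi_t(z)$ is bounded away from $X\setminus N$, uniformly over $z\in P$ and $t\in[T_*,\tau(z)+h]$. Along this solution, $c\ge\chi+\alpha h$ at time $\tau(z)-h$, and $c\le\chi-\alpha h$ at time $\tau(z)+h$.

By Gronwall's inequality, a $2\mu$-solution from $z\in P$ stays within $O(\mu)$ of $\varphi_t(z)$ on $[0,\tau_++1]$. For small $\mu$ it therefore lies in $N$ on $[T_*,\tau(z)+h]$, with $\dot c\le-\alpha/2$ almost everywhere. It crosses $c=\chi$ exactly once in this interval, at a time within $h$ of $\tau(z)$. The crossing point lies in $\Sigma(\eta)\subset P$, so the argument can be repeated from there.

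The whole path thus splits into *rounds*, each of length between $T_*/\epsilon$ and $\tau_++1$. In each round the state is in $N$ from time $T_*$ on. Every point of $N$ is within $\epsilon$ of $z^\circ$. This proves part 3 for the $2\mu$-solutions of $\Gamma^*$.

Next, the set
$$Z=\{\varphi_t(z):z\in P,\ 0\le t\le\tau_++1\}$$
is compact. Each solution from $P$ passes through $N$, so it is nonconstant and, by uniqueness, contains no rest point. Hence the distance from $Z$ to the equilibria of $\Gamma^*$ exceeds $3\epsilon'$, for some $\epsilon'>0$. For small $\mu$, every round of every $2\mu$-solution from $P$ lies in $Z[\epsilon']$.

Now let $\Gamma$ be any game on $\mathcal T$ with payoffs close enough to those of $\Gamma^*$. By (LC), its vector field is within $\mu$ of that of $\Gamma^*$. So its $\mu$-solutions are $2\mu$-solutions of $\Gamma^*$. By upper hemicontinuity, its equilibria are within $\epsilon'$ of those of $\Gamma^*$. Parts 2 and 3 follow for $\Gamma$.

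For exact solutions in $\Gamma$, the first round ends at the first time after $T_*$ at which $c=\chi$, and this crossing is transversal. The end point therefore defines a continuous map from the nonempty compact convex set $\Sigma(\eta)$ to itself. Brouwer's theorem gives a fixed point, at which $\dot c<0$. This proves part 4.

For part 1, suppose that an equilibrium of $\Gamma^*$ reaches the last decision node with positive probability. Player 1 then gives no weight to $L$, as $\delta>0$. So player 5 passes, as $\kappa w_0>0$. Then player 4 passes, as $\sigma>0$. Then player 3 stops for sure, as $-M\chi<0$, and this is a contradiction. The argument uses four strict inequalities between terminal payoffs, so it applies to $\Gamma$ as well.

Finally, the generic games on $\mathcal T$ form an open dense set. Those in a small open neighborhood of $\Gamma^*$ form the required set. □

**Comment 1:** For the standard rules the oscillation can be made large. Suppose that $V_L(x,(0,g,g))=0$ whenever $x_L=0$ and $g\le0$, as is the case for all the rules in Appendix A.1. Then $x_L=0$ on $[0,\hat t]$ in the reference solution, so $t_0>\hat t$. Take $\rho\le\epsilon$ and $t_1>\hat t$, and take $\eta_0$ and $\mu$ small. By Step 2 of Lemma 3.5, each round after the first contains a time at which $x_O\ge1-\epsilon$. Player 1 therefore alternates forever between almost complete exit and almost complete entry.

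**Comment 2:** The theorem also holds on the unreduced normal form if player 1's rule satisfies the innovation condition of Hofbauer and Sandholm (2011). In our setting this says that, when $x$ is not optimal, each unused optimal strategy has a positive growth rate. Let $x_O$ be the total weight on the two strategies that opt out, and take $\rho=1/2$. At the time in Lemma 3.4 at which $g=1$ and $m\le\rho$, either $x_L>0$ or $\dot x_L>0$. This replaces the only use of (3.1).

## 4 Games in Which Each Player Has One Node

When each player has a single node, the state records her behavior there whether or not the node is reached. This is the setting in which Hart (2002) and Xu (2013, Theorem 5.1) select the backward-induction equilibrium under other dynamics. For admissible dynamics it rules out the behavior in Theorem 3.1.

**Theorem 4.1.** *Let $\Gamma$ be a finite game of perfect information in which each player has exactly one node. Chance nodes and payoff ties are allowed. Suppose that each rule satisfies (LC), (NS) and (PC). Then for every $\epsilon>0$ there are $\mu>0$ and $\bar T$ such that every $\mu$-solution satisfies*
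$$\frac1T\int_0^T\mathbb 1_{\{z_t\in NE[\epsilon]\}}\,\mathrm dt\ge1-\epsilon\qquad\text{for all }T\ge\bar T.$$

The proof is in Appendix A.2. The conclusion is the form of convergence that Xu (2013, Section 4) obtains for approximate best responses, with no limit on the number of moves. Theorem 3.1 shows that, for admissible dynamics, one extra move by one player is enough to destroy it.

## 5 Further Comments

1. Neither (LC) nor (NS) can simply be dropped from Theorem 3.1. The replicator rule satisfies (LC), (PC) and (BE), and its interior trajectories converge. The rule that moves towards a best response, and rests at optimal mixtures, satisfies (NS), (PC) and (BE), and its trajectories approach an equilibrium component.

2. Both convergence theorems are fragile as statements about all games. Adding any positive multiple of the Smith rule to the replicator rule gives an admissible rule. The target projection rule is admissible at every sensitivity, and tends to the best-response rule as the sensitivity grows, wherever the best response is unique. In both cases Theorem 3.1 applies, however close the approximation is.

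3. The tree is fixed, but the payoffs and the distance $\epsilon'$ depend on the rules and on $\epsilon$. The payoffs have very different scales, and $\epsilon'$ may be small. Rules with additional memory, and rules that use the player's whole payoff function, are outside the model.

4. We do not know whether two players suffice. Nor do we know whether (BE) can be removed. The proof needs it only for players 3 and 4, since in each application of Lemma 3.2 to the others the stakes lie in a fixed compact interval not containing zero.

## A Appendix

### A.1 Examples of admissible rules

Let $\phi$ vanish on $(-\infty,0]$, and for $t>0$ let $\phi(t)$ be $t^n$ with $n\ge1$, or $\min\{t,1\}$, or $\tanh t$. Each of these functions is locally Lipschitz and satisfies $\phi(t)\le\phi(\lambda t)\le\lambda^k\phi(t)$ for all $\lambda\ge1$, with a suitable $k$. For a player with two strategies, let $s\ge0$ be the payoff difference and $y$ the weight on the worse strategy.

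The *pairwise comparison* and *excess payoff* rules are, respectively,
$$V_j=\sum_lx_l\,\phi(\pi_j-\pi_l)-x_j\sum_l\phi(\pi_l-\pi_j),\qquad V_j=\phi(\pi_j-x\cdot\pi)-x_j\sum_l\phi(\pi_l-x\cdot\pi).$$
With $\phi(t)=\max\{t,0\}$ these are the Smith and Brown–von Neumann–Nash rules. They satisfy (LC), (NS) and (PC); see Sandholm (2010, Chapter 5). Their speeds with two strategies are $y\phi(s)$ and $y\phi(ys)$, so (BE) holds.

The *target projection* rule with sensitivity $\beta>0$ is $V=\Pi(x+\beta\pi)-x$, where $\Pi$ is the Euclidean projection onto the simplex. It is Lipschitz. The variational inequality for a projection gives (NS) and $\beta\,V\cdot\pi\ge V\cdot V$, and hence (PC). Its speed with two strategies is $\min\{y,\beta s/2\}$, so (BE) holds.

The *replicator* rule $V_j=x_j(\pi_j-x\cdot\pi)$ vanishes at optimal mixtures and has $V\cdot\pi\ge0$. With two strategies it moves towards the better one at speed $y(1-y)s$. Adding a positive multiple of it to an admissible rule therefore preserves all four conditions.

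### A.2 Proof of Theorem 4.1

We combine backward induction with the standard method of occupation measures. If the theorem fails for some $\epsilon$, there are $\mu_j\to0$, $T_j\to\infty$ and $\mu_j$-solutions whose occupation measures $P_j$ on $[0,T_j]$ give mass greater than $\epsilon$ to $X\setminus NE[\epsilon]$. Pass to a weak limit $P$. It gives mass at least $\epsilon$ to the closed set of states at distance at least $\epsilon$ from $NE$.

For a polynomial $\psi$, integrating $\mathrm d\psi(z_t)/\mathrm dt$ gives
$$\Big|\int\nabla\psi\cdot F\,\mathrm dP_j\Big|\le\frac{2\max_X|\psi|}{T_j}+\mu_j\max_X\|\nabla\psi\|_1 .$$
Therefore
$$\int\nabla\psi\cdot F\,\mathrm dP=0.\tag{A.1}$$

We show that $F^i=0$ $P$-almost everywhere for each player $i$. By induction, suppose that this holds for every player whose node follows that of $i$. Let $f(z)$ be the vector of $i$'s expected payoffs from her moves, conditional on her node being reached. It is a polynomial in the strategies of those later players only.

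We have $\pi^i(z)=f_0(z)\mathbf 1+r(z)f(z)$, where $f_0(z)$ is a scalar and $r(z)\ge0$ is the probability of reaching her node. If $r(z)=0$, then $F^i(z)=0$ by (NS). If $r(z)>0$, then $F^i\cdot f=F^i\cdot\pi^i/r$. In both cases (PC) shows that $F^i\cdot f\ge0$, with equality only if $F^i=0$.

Apply (A.1) to $\psi(z)=z^i\cdot f(z)$. By the induction hypothesis, $\nabla\psi\cdot F=F^i\cdot f$ almost everywhere. So $F^i=0$ almost everywhere, which completes the induction. Thus $P(NE)=1$, a contradiction. □
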